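# A Strictly Differentiable, Nowhere Fréchet Differentiable Lipschitzian Function on a Phelps Space

Claude

*Autonomous unpublished manuscript*

On a separable Asplund space, regular locally Lipschitzian functions, like continuous convex ones, are Fréchet differentiable on a dense $G_\delta$. For convex functions that are Gâteaux differentiable everywhere, it is enough that the dual have the weak\* convex point of continuity property. We show that this weaker hypothesis does not suffice for regular functions, even when they are strictly differentiable everywhere. We construct a separable Banach space whose dual has this property. On it, every locally Lipschitzian function that is everywhere Gâteaux differentiable and everywhere Fréchet subdifferentiable is Fréchet differentiable on a dense $G_\delta$. The same space carries a Lipschitzian, uniformly Gâteaux differentiable function that is nowhere Fréchet differentiable.

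## 1. INTRODUCTION AND PRELIMINARIES

In 1968 Asplund [1] began the study of the Banach spaces, now named after him, on which all continuous convex functions are Fréchet differentiable on a dense $G_\delta$. The good behavior of convex functions on these spaces is inherited by many nonconvex ones. Preiss [13] proved that every locally Lipschitzian real-valued function on an Asplund space is Fréchet differentiable on a dense set. Gieraltowska-Kedzierska and Van Vleck [7, Theorem 3.3] obtained a dense $G_\delta$ when the space is separable and the function is regular in the sense of Clarke. Other work relaxes regularity and removes separability, while keeping the Asplund hypothesis; see [2, 15, 16].

That hypothesis is necessary for the class of all regular functions, since this class contains the continuous convex functions. The situation is less clear for regular functions that are also Gâteaux differentiable everywhere, that is, for strictly differentiable functions. Some condition on the space is still needed: it is shown in [7, Example 4.1] that Sova's nowhere Fréchet differentiable function $x\mapsto\int_0^\pi \sin x(s)\,ds$ on $L^1$ (see [14]) is strictly differentiable. For the *convex* members of this class the exact condition is known. A Banach space is a *Phelps space* if every continuous, convex, Gâteaux differentiable function on it is Fréchet differentiable on a dense set; see [3, 4].

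**THEOREM** (Deville, Godefroy, Hare, and Zizler [3]). *A separable Banach space is a Phelps space if and only if its dual has the weak\* convex point of continuity property.*

One is thus led to ask whether "Asplund" can be replaced by "Phelps" in [7, Theorem 3.3] when the function is strictly differentiable everywhere. We show that it cannot, and that there need not be even one point of Fréchet differentiability.

**THEOREM 4.2.** *There is a real, separable Banach space $X$ with the following properties.*

(i) *$X$ is a Phelps space, and $X^*$ has the weak\* convex point of continuity property.*

(ii) *If $g$ is locally Lipschitzian and everywhere Gâteaux differentiable on an open subset of $X$, then the points at which $g$ is Fréchet subdifferentiable but not Fréchet differentiable form a set of the first category.*

(iii) *There is a bounded Lipschitzian function $f:X\to\mathbb R$ that is uniformly Gâteaux differentiable, is strictly differentiable and regular at every point, and is nowhere Fréchet differentiable.*

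Besides Sova's function, earlier examples of Gâteaux smooth functions with poor Fréchet differentiability include Phelps's norm on $\ell^1$ (see [12]) and the convex functions that [3] provides on every separable space that is not a Phelps space. We know of no earlier example on a Phelps space, where it cannot be convex. Parts (ii) and (iii) also separate two standard substitutes for convexity. For Gâteaux differentiable Lipschitzian functions on $X$, Fréchet subdifferentiability at all points gives generic Fréchet differentiability, whereas Clarke regularity at all points does not. For spaces with separable dual, results of the type (ii) are due to Zajíček; see [15].

Our norm is modeled on Hagler's variant [8] of the James tree space [9]. The description of its dual parallels those in [8, 10]. Ghoussoub, Maurey, and Schachermayer [6] used a tree space to distinguish convex from nonconvex sets by their points of continuity, and that distinction is at work here too. The additional difficulty is that our nonconvex set must support a weak\* continuous *derivative*. For this purpose we replace the Cantor set of branches of a tree by a Hilbert cube, in which each level records the coefficients used at all earlier levels. The function $f$ is then a localized version of Sova's.

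We now fix the terminology. Let $g$ be a locally Lipschitzian real-valued function on an open subset of a real Banach space $Y$. Its Gâteaux derivative at $x$, when it exists, is denoted by $g'(x)\in Y^*$. As in [7], $g$ is *strictly differentiable* at $x$ if $g'(x)$ exists and
$$\lim_{y\to x,\ \lambda\downarrow0}\frac{g(y+\lambda v)-g(y)}{\lambda}=g'(x)(v)\qquad(v\in Y).$$
It is *regular* at $x$ if, for each $v$, the upper limit of this quotient equals the one-sided directional derivative of $g$ at $x$ in the direction $v$. Strict differentiability therefore implies regularity. A Gâteaux differentiable function on $Y$ is *uniformly Gâteaux differentiable* if, for each $v$, the quotients $(g(x+\lambda v)-g(x))/\lambda$ converge uniformly in $x$ as $\lambda\to0$.

We call $g$ *Fréchet subdifferentiable* at $x$ if some $p\in Y^*$ satisfies
$$\liminf_{h\to0}\frac{g(x+h)-g(x)-p(h)}{\|h\|}\ge0 .$$
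If $g'(x)$ exists, such a $p$ must equal $g'(x)$. Finally, $Y^*$ has the *weak\* convex point of continuity property* if, for each nonempty weak\* compact convex set $K\subset Y^*$, the identity map from $(K,w^*)$ to $(K,\|\cdot\|)$ has a point of continuity.

Section 2 constructs $X$ and describes its dual. Section 3 proves (i) and (ii), and Section 4 gives the function in (iii). The proofs do not use the theorem of [3].

## 2. THE SPACE AND ITS DUAL

We define disjoint finite sets $S_1,S_2,\dots$ and functions $\theta_s$, $s\in S_k$, by induction. Let $S_1$ consist of one element $s$, with $\theta_s=1$. For $k\ge2$ put $S_{<k}=S_1\cup\dots\cup S_{k-1}$. Divide $[-1,1]^{S_{<k}}$ into closed cubes of side $2^{-k-1}$, and index these cubes by a new set $S_k$. For $s\in S_k$ choose a $C^\infty$ function $\theta_s:\mathbb R^{S_{<k}}\to[0,1]$ that equals $1$ on the cube indexed by $s$ and vanishes outside the concentric cube of side $2^{-k}$.

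Let $S=\bigcup_kS_k$. For $s\in S_k$ write $|s|=k$, and call $k$ the *level* of $s$. The set $Z=[-1,1]^S$ is a compact metric space under
$$d(z,w)=\max_{s\in S}2^{-|s|}|z_s-w_s|.$$
We regard $\theta_s$ as a function on $Z$ that depends only on the coordinates of level less than $|s|$, and we put $Z_s=\{z\in Z\mid\theta_s(z)>0\}$. By construction,
$$\max_{s\in S_k}\theta_s(z)=1\quad(z\in Z,\ k\ge1),\qquad \operatorname{diam}Z_s=2^{1-|s|}\quad(s\in S).\tag{2.1}$$

For $k\ge0$, call $A\subset Z$ *$k$-separated* if $d(z,w)>2^{-k}$ for all distinct $z,w\in A$. We shall use four immediate facts.

- A $k$-separated set is $m$-separated for all $m\ge k$.
- For fixed $k$, the $k$-separated sets have bounded cardinality, since $Z$ is compact.
- Whether $d(z,w)>2^{-k}$ depends only on the coordinates of level at most $k$.
- If $|s|>k$, then $Z_s$ contains at most one point of a $k$-separated set.

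Let $c_{00}$ be the space of finitely supported real families $x=(x_s)_{s\in S}$, with unit vectors $e_s$. Put $Q_kx=\sum_{|s|>k}x_se_s$, so that $Q_0$ is the identity. For $z\in Z$ define
$$r_z(x)=\sum_{s\in S}\theta_s(z)\,z_s\,x_s ,$$
and set
$$\|x\|=\sup\Big\{\sum_{z\in A}|r_z(Q_kx)|\ \Big|\ k\ge0,\ A\text{ is $k$-separated}\Big\}.\tag{2.2}$$

**LEMMA 2.1.** *Let $x\in c_{00}$ and $k\ge0$.*

(i) $\|Q_kx\|\le\|x\|$.

(ii) *If $A$ is $k$-separated and $l>k$, then $\sum_{z\in A}\sum_{s\in S_l}\theta_s(z)|x_s|\le\|x\|$.*

(iii) $\max_s|x_s|\le\|x\|\le\sum_s|x_s|$.

*Proof.* (i) Given $j\ge0$, let $m=\max(j,k)$. Then $Q_jQ_k=Q_m$, and every $j$-separated set is $m$-separated.

(ii) For $z\in A$, let $z'$ agree with $z$ below level $l$, have coordinates $\operatorname{sgn}x_s$ at level $l$, and vanish above level $l$. The points $z'$ are distinct and form an $(l-1)$-separated set. Moreover, $r_{z'}(Q_{l-1}x)=\sum_{s\in S_l}\theta_s(z)|x_s|$. Now apply (2.2).

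(iii) For the first inequality use (ii) with $A=\{z\}$, where $\theta_s(z)=1$. The second follows from the last of the four facts above. ∎

Thus (2.2) is a norm and $\|e_s\|=1$. **From now on, $X$ denotes the completion of $c_{00}$ in this norm.** The operators $Q_k$, the functionals $r_z$, and the coordinate functionals $e_s^*(x)=x_s$ extend to $X$ with norm at most $1$. By density, for each $x\in X$ the function $z\mapsto r_z(x)$ is continuous, and
$$x-Q_kx=\sum_{|s|\le k}x_se_s,\qquad \|Q_kx\|\to0 .\tag{2.3}$$

Let $E\subset X^*$ be the norm closed linear span of the $e_s^*$, and put $\tau(p)=\operatorname{dist}(p,E)$. Then
$$\tau(p)=\lim_{k\to\infty}\|Q_k^*p\|\qquad(p\in X^*).\tag{2.4}$$
Indeed, $p-Q_k^*p\in E$, while $\|Q_k^*\|\le1$ and $\|Q_k^*b\|\to0$ for $b\in E$.

**PROPOSITION 2.2.** *The linear span of $\{e_s^*\mid s\in S\}\cup\{r_z\mid z\in Z\}$ is norm dense in $X^*$.*

*Proof.* For a finite signed Borel measure $\mu$ on $Z$, define $r_\mu(x)=\int r_z(x)\,d\mu(z)$. Then $\|r_\mu\|\le|\mu|(Z)$.

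Let $C_k$ be $C(Z)$ with the equivalent norm $\sup_A\sum_{z\in A}|h(z)|$, where $A$ runs over the $k$-separated sets. Define $J_k:X\to C_k$ by $(J_kx)(z)=r_z(Q_kx)$. The map $x\mapsto(J_kx)_{k\ge0}$ is an isometry of $X$ into the $c_0$-sum of the $C_k$. By the Hahn–Banach and Riesz theorems, each $p\in X^*$ is therefore a norm convergent sum
$$p=\sum_kJ_k^*\mu_k=\sum_kQ_k^*r_{\mu_k}.$$
Since $Q_k^*r_\mu-r_\mu\in E$, it is enough to approximate the functionals $r_\mu$. The atomic part of $\mu$ gives an element of the closed span of the $r_z$. We finish by showing that $r_\mu\in E$ when $\mu$ is a nonatomic probability measure.

For every $N$,
$$r_\mu(Q_kx)=\int_{Z^N}\frac1N\sum_{i=1}^Nr_{z^i}(Q_kx)\,d\mu^N(z^1,\dots,z^N).$$
The integrand has absolute value at most $\|x\|$. It has absolute value at most $\|x\|/N$ when $d(z^i,z^j)>2^{-k}$ for all $i\ne j$. Hence
$$\|Q_k^*r_\mu\|\le\frac1N+\mu^N\{d(z^i,z^j)\le2^{-k}\text{ for some }i\ne j\}.$$
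The last term tends to $0$ as $k\to\infty$, because $\mu$ has no atoms. By (2.4), $\tau(r_\mu)\le1/N$ for every $N$. ∎

We next determine which of the $r_z$ are needed to approximate a given functional. Fix a point $c_s\in Z_s$ for each $s$.

**LEMMA 2.3.** *Let $\chi:Z\to[0,1]$ be Lipschitzian with constant $L$. Then $M_\chi x=\sum_s\chi(c_s)x_se_s$ extends to a bounded operator on $X$, and $\|M_\chi Q_k\|\le1+2^{1-k}L$ for $k\ge0$. Moreover, $M_\chi^*E\subset E$, and*
$$\tau(M_\chi^*p)\le\|p\|\quad(p\in X^*),\qquad M_\chi^*r_z-\chi(z)r_z\in E\quad(z\in Z).$$

*Proof.* If $s\in S_l$ and $\theta_s(z)>0$, then $|\chi(c_s)-\chi(z)|\le2^{1-l}L$ by (2.1). For $x\in c_{00}$ and an $m$-separated set $A$, Lemma 2.1(ii) therefore gives
$$\sum_{z\in A}\big|r_z(M_\chi Q_mx)-\chi(z)r_z(Q_mx)\big|\le\sum_{l>m}2^{1-l}L\|x\|=2^{1-m}L\|x\|.\tag{2.5}$$
Let $A$ be $j$-separated and put $m=\max(j,k)$. Since $Q_jM_\chi Q_k=M_\chi Q_m$, we obtain
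$$\sum_{z\in A}|r_z(Q_jM_\chi Q_kx)|\le(1+2^{1-k}L)\|x\|.$$
This is the asserted norm estimate, and the case $k=0$ shows that $M_\chi$ is bounded. Letting $k\to\infty$ and using (2.4) gives $\tau(M_\chi^*p)\le\|p\|$. Similarly, (2.5) with $A=\{z\}$ gives $\tau(M_\chi^*r_z-\chi(z)r_z)=0$. Finally, $M_\chi^*e_s^*=\chi(c_s)e_s^*$. ∎

The *shadow* of $x\in c_{00}$ is the set $Z(x)=\bigcup\{Z_s\mid x_s\ne0\}$. Note that $r_z(x)=0$ if $z\notin Z(x)$. For $p\in X^*$, an open set $O\subset Z$, and $z\in Z$, put
$$\|p\|_O=\sup\{p(x)\mid x\in c_{00},\ \|x\|\le1,\ Z(x)\subset O\},\qquad \alpha_z(p)=\inf_{O\ni z}\|p\|_O .$$
The seminorms $\|\cdot\|_O$ decrease as $O$ shrinks. Hence $\alpha_z$ is a seminorm, and $\alpha_z(p)\le\|p\|$.

**PROPOSITION 2.4.** *Each $p\in X^*$ lies in the norm closed linear span of $E\cup\{r_z\mid\alpha_z(p)>0\}$.*

*Proof.* Let $\varepsilon>0$. By Proposition 2.2 there is $q=b+\sum_{z\in A}a_zr_z$, with $b\in E$ and $A$ finite, such that $\|p-q\|<\varepsilon$. Put $A_0=\{z\in A\mid\alpha_z(p)=0\}$. Choose $\rho>0$ so small that the open balls $O_z$ of radius $2\rho$ about the points $z\in A$ are disjoint and
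$$\sum_{z\in A_0}\|p\|_{O_z}<\varepsilon.$$
Let $\chi_z(w)=\max(0,1-d(z,w)/\rho)$ and $\chi=\sum_{z\in A_0}\chi_z$. Then $0\le\chi\le1$, with $\chi=1$ on $A_0$ and $\chi=0$ on $A\setminus A_0$.

If $2^{-k}\le\rho$ and $x\in c_{00}$, the shadow of $M_{\chi_z}Q_kx$ lies in $O_z$ by (2.1). By Lemma 2.3,
$$|p(M_{\chi_z}Q_kx)|\le(1+2^{1-k}/\rho)\,\|p\|_{O_z}\|x\|.$$
It follows that $\tau(M_{\chi_z}^*p)\le\|p\|_{O_z}$, and so $\tau(M_\chi^*p)<\varepsilon$. Using Lemma 2.3 again, we get
$$\tau\Big(\sum_{z\in A_0}a_zr_z\Big)=\tau(M_\chi^*q)\le\tau(M_\chi^*p)+\|q-p\|<2\varepsilon .$$
Thus $p$ is within $3\varepsilon$ of the span of $E\cup\{r_z\mid z\in A\setminus A_0\}$. ∎

Let $\eta,\delta>0$. An *$(\eta,\delta)$-fork* of $p\in X^*$ is a pair $x,y\in c_{00}$ of vectors of norm at most $1$ such that
$$p(x)>\eta,\qquad p(y)>\eta,\qquad Z(x)\cap Z(y)=\varnothing,\qquad\operatorname{diam}\big(Z(x)\cup Z(y)\big)<\delta .$$

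**LEMMA 2.5.** *Let $p\in X^*$ and $\eta>0$.*

(i) *For all sufficiently small $\delta$, $p$ has no $(\eta,\delta)$-fork.*

(ii) *If $0<d(z,w)<\delta$, $\alpha_z(p)>\eta$, and $\alpha_w(p)>\eta$, then $p$ has an $(\eta,\delta)$-fork.*

*Proof.* (i) Choose $q=\sum_{s\in F}b_se_s^*+\sum_{z\in A}a_zr_z$, with $F$ and $A$ finite, such that $\|p-q\|<\eta$. Let $\delta$ be smaller than $2^{1-|s|}$ for all $s\in F$, and smaller than all distances between distinct points of $A$.

Suppose that $x,y$ is an $(\eta,\delta)$-fork of $p$. By (2.1), $x_s=y_s=0$ for $s\in F$. The two shadows are disjoint and together contain at most one point of $A$, so one of them, say $Z(x)$, misses $A$. Then $q(x)=0$ and $p(x)<\eta$, a contradiction.

(ii) Take disjoint open neighborhoods $O$ of $z$ and $O'$ of $w$ with $\operatorname{diam}(O\cup O')<\delta$. Both $\|p\|_O$ and $\|p\|_{O'}$ exceed $\eta$, which supplies $x$ and $y$. ∎

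## 3. GENERIC FRÉCHET DIFFERENTIABILITY

Averaging two functionals that are carried by distinct nearby points of $Z$ produces a fork, and no functional has $(\eta,\delta)$-forks for a fixed $\eta$ and all $\delta$. Together with Baire's theorem, this yields a criterion for norm continuity.

**PROPOSITION 3.1.** *Let $T$ be a separable, completely metrizable space and let $G:T\to X^*$. Suppose that, for every nonempty open $V\subset T$ and every $\varepsilon>0$, there is a nonempty open $W\subset V$ with the following two properties.*

(A) *If $t_j\to t\in W$ and $v\in X$, then $\liminf_jG(t_j)(v)\ge G(t)(v)-\varepsilon\|v\|$.*

(B) *If $t,t'\in W$, then $\|G(u)-\frac12(G(t)+G(t'))\|\le\varepsilon$ for some $u\in V$.*

*Then $G$ is norm continuous at each point of a dense $G_\delta$ subset of $T$.*

*Proof.* For $W\subset T$ and $\eta>0$, put
$$C(W,\eta)=\{z\in Z\mid\alpha_z(G(t))>9\eta\text{ for some }t\in W\}.$$

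*Step 1. For each $\eta>0$, every nonempty open set $V_0$ contains a nonempty open set $W$ for which $C(W,\eta)$ is finite.*

After shrinking $V_0$, we may assume that (A) holds on it with $\varepsilon=\eta$. By Lemma 2.5(i), the sets
$$F_n=\{t\in V_0\mid G(t)\text{ has no $(\eta,1/n)$-fork}\}$$
cover $V_0$. Hence some $F_n$ is dense in a nonempty open set $V\subset V_0$. Put $\delta=1/n$. No element of $G(V)$ has a $(2\eta,\delta)$-fork. Indeed, let $t\in V$ and take $t_j\in F_n$ with $t_j\to t$. By (A), a $(2\eta,\delta)$-fork of $G(t)$ would be an $(\eta,\delta)$-fork of $G(t_j)$ for large $j$.

Choose a nonempty open $W\subset V$ satisfying (B) with $\varepsilon=\eta$. Suppose that $z,w\in C(W,\eta)$ and $0<d(z,w)<\delta$. Take $p,p'\in G(W)$ with $\alpha_z(p)>9\eta$ and $\alpha_w(p')>9\eta$. Then some $q\in\{p,p',\frac12(p+p')\}$ satisfies
$$\alpha_z(q)>3\eta\qquad\text{and}\qquad\alpha_w(q)>3\eta .$$
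If $\alpha_w(p)>3\eta$, take $q=p$. If $\alpha_z(p')>3\eta$, take $q=p'$. In the remaining case the midpoint works, by the triangle inequality.

By (B), there is $u\in V$ with $\|G(u)-q\|\le\eta$. Then $\alpha_z(G(u))$ and $\alpha_w(G(u))$ both exceed $2\eta$. By Lemma 2.5(ii), $G(u)$ has a $(2\eta,\delta)$-fork, which is impossible. Distinct points of $C(W,\eta)$ are therefore at least $\delta$ apart. Since $Z$ is compact, $C(W,\eta)$ is finite.

*Step 2. $G$ maps a dense $G_\delta$ into a norm separable subspace.*

Fix a countable base of $T$, and let $\mathcal W_n$ consist of those members $W$ for which $C(W,1/n)$ is finite. By Step 1, the open set $T_n=\bigcup\mathcal W_n$ is dense. The set
$$C=\bigcup_n\ \bigcup_{W\in\mathcal W_n}C(W,1/n)$$
is countable. If $t\in T_\infty=\bigcap_nT_n$ and $\alpha_z(G(t))>0$, then $z\in C$. By Proposition 2.4, $G(T_\infty)$ lies in the closed span of $E\cup\{r_z\mid z\in C\}$, which is separable. Let $(p_i)$ be a norm dense sequence in this span.

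*Step 3. Norm continuity.*

Given a nonempty open set $V$ and $\varepsilon>0$, choose a nonempty open $W\subset V$ satisfying (A). The sets $\{t\in W\mid\|G(t)-p_i\|\le\varepsilon\}$ cover $W\cap T_\infty$, so one of them is dense in a nonempty open set $W'\subset W$. For the corresponding $i$, property (A) gives
$$G(t)(v)\le p_i(v)+2\varepsilon\|v\|\qquad(t\in W',\ v\in X).$$
Thus $\operatorname{diam}G(W')\le4\varepsilon$. Consequently, the union of all open sets whose images have diameter at most $4\varepsilon$ is dense. The intersection of these unions over $\varepsilon=1/n$ is the required $G_\delta$. ∎

**COROLLARY 3.2.** *$X^*$ has the weak\* convex point of continuity property.*

*Proof.* Let $T\subset X^*$ be a nonempty weak\* compact convex set, with the weak\* topology. It is metrizable because $X$ is separable. Let $G$ be the inclusion map. Then (A) always holds, and (B) holds for any nonempty, convex, relatively open $W\subset V$. ∎

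To verify (B) for derivatives we use Ekeland's principle [5] in the following form. Let $h$ be continuous on a closed set $K$ in a Banach space, let $a,\lambda>0$, and let $x_0\in K$ satisfy $h(x_0)\le\inf_Kh+a$. Then there is $u\in K$ such that $\|u-x_0\|\le\lambda$ and $h(y)\ge h(u)-(a/\lambda)\|y-u\|$ for all $y\in K$.

**THEOREM 3.3.** *Let $g$ be locally Lipschitzian and everywhere Gâteaux differentiable on an open set $U\subset X$. Then the points at which $g$ is Fréchet subdifferentiable but not Fréchet differentiable form a set of the first category.*

*Proof.* Let $D$ be the set of points of Fréchet subdifferentiability. Let $U_0$ be the union of the open subsets of $U$ that meet $D$ in a set of the first category, and put $T=U\setminus\overline{U_0}$. Since $X$ is separable and the boundary of $U_0$ is nowhere dense, $D\setminus T$ is of the first category. Also, $D\cap V$ is of the second category for every nonempty open $V\subset T$.

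By the mean value theorem, $g$ is Fréchet differentiable wherever $g'$ is norm continuous. It therefore suffices to check that $G=g'$ satisfies the hypothesis of Proposition 3.1 on $T$.

Fix a nonempty open $V\subset T$ and $\varepsilon>0$, and put $\sigma=\varepsilon/6$. We may assume that $g$ is Lipschitzian on $V$ with constant $L$. Let $H_n$ be the set of $x\in V$ such that
$$g(y)\ge g(x)+g'(x)(y-x)-\sigma\|y-x\|\qquad\text{whenever }y\in V,\ \|y-x\|<1/n .$$
These sets cover $D\cap V$. Hence some $H_n$ is dense in an open ball $V'\subset V$ with center $x_0$ and radius $2R$, where $4R<1/n$.

Given $x\in V'$, choose $x_j\in H_n\cap V'$ with $x_j\to x$. After passing to a subsequence, the bounded sequence $g'(x_j)$ converges weak\* to some $p$. Then
$$g(y)\ge g(x)+p(y-x)-\sigma\|y-x\|\qquad(y\in V').$$
Taking directional derivatives at $x$ gives $\|g'(x)-p\|\le\sigma$. Therefore
$$g(y)\ge g(x)+g'(x)(y-x)-2\sigma\|y-x\|\qquad(x,y\in V').\tag{3.1}$$

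Now let $(x_j)$ be any sequence converging to a point $x\in V'$, and let $v\in X$. For small $\lambda>0$ and large $j$, (3.1) gives
$$g'(x_j)(v)\ge\frac{g(x_j)-g(x_j-\lambda v)}{\lambda}-2\sigma\|v\|.$$
Letting $j\to\infty$ and then $\lambda\downarrow0$ shows that (A) holds on $V'$.

For (B), choose $0<\rho<R$ with $(2L+2\sigma)\rho\le\sigma R$. Let $W$ be the open ball of radius $\rho$, and $K$ the closed ball of radius $R$, both centered at $x_0$. For $x\in W$ and $y\in K$, (3.1) yields
$$\begin{aligned}g(y)-g(x_0)-g'(x)(y-x_0)&\ge g(x)-g(x_0)-g'(x)(x-x_0)-2\sigma\|y-x\|\\&\ge-2L\rho-2\sigma(R+\rho)\ \ge\ -3\sigma R .\end{aligned}$$
Let $q$ be the midpoint of two elements of $g'(W)$. Averaging the two corresponding inequalities shows that $h=g-q$ satisfies $h(x_0)\le\inf_Kh+3\sigma R$. Ekeland's principle with $\lambda=R/2$ gives an interior point $u$ of $K$ such that $h(y)\ge h(u)-6\sigma\|y-u\|$ on $K$. Hence $\|g'(u)-q\|\le6\sigma=\varepsilon$, which proves (B). ∎

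Following Ngai, Luc, and Théra [11], we call $g$ *approximately convex* if, for each point of its domain and each $\varepsilon>0$, there is a ball about that point on which
$$g((1-\lambda)x+\lambda y)\le(1-\lambda)g(x)+\lambda g(y)+\varepsilon\lambda(1-\lambda)\|x-y\|\qquad(0\le\lambda\le1).$$

**COROLLARY 3.4.** *A locally Lipschitzian, approximately convex, everywhere Gâteaux differentiable function on an open subset of $X$ is Fréchet differentiable on a dense $G_\delta$ subset of its domain. In particular, $X$ is a Phelps space.*

*Proof.* Subtract $g(x)$ from the defining inequality, divide by $\lambda$, and let $\lambda\downarrow0$. This gives $g'(x)(y-x)\le g(y)-g(x)+\varepsilon\|y-x\|$ for $y$ near $x$. So $g$ is Fréchet subdifferentiable everywhere, and Theorem 3.3 applies. Continuous convex functions are locally Lipschitzian and approximately convex, which gives the last assertion. ∎

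## 4. THE EXAMPLE

The functionals $r_z$ were chosen so that, up to a norm summable error, they occur as the derivatives of a sum of localized sines.

**EXAMPLE 4.1.** Put $\varepsilon_0=1$. For positive numbers $\varepsilon_1,\varepsilon_2,\dots$ to be specified, define $\zeta:X\to Z$ and $\varphi_s:X\to[0,1]$ by
$$\zeta(x)_s=\cos(x_s/\varepsilon_{|s|}),\qquad\varphi_s(x)=\theta_s(\zeta(x)).$$
For $s\in S_k$, the function $\varphi_s$ is a periodic $C^\infty$ function of the finitely many coordinates of level less than $k$, and it is determined by $\varepsilon_1,\dots,\varepsilon_{k-1}$. We can therefore choose the $\varepsilon_k$ recursively so that
$$\varepsilon_k\sum_{s\in S_k}\sup_{x\in X}\|\varphi_s'(x)\|\le2^{-k},\qquad\varepsilon_k\operatorname{card}S_k\le2^{-k}\varepsilon_{k-1}.\tag{4.1}$$
In particular, $\varepsilon_k$ decreases to $0$. Define
$$f=\sum_{k=1}^\infty f_k,\qquad f_k(x)=\varepsilon_k\sum_{s\in S_k}\varphi_s(x)\sin(x_s/\varepsilon_k).$$
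The second inequality in (4.1) gives
$$\sum_{j>k}|f_j(x)|\le2^{-k}\varepsilon_k\qquad(x\in X,\ k\ge0).\tag{4.2}$$
Hence the series converges uniformly and $|f|\le1$.

We first show that *$f$ is Lipschitzian, uniformly Gâteaux differentiable, and strictly differentiable everywhere.* We have
$$f_k'(x)=\sum_{s\in S_k}\theta_s(\zeta(x))\,\zeta(x)_s\,e_s^*+b_k(x),\qquad b_k(x)=\varepsilon_k\sum_{s\in S_k}\sin(x_s/\varepsilon_k)\,\varphi_s'(x),$$
and $\|b_k(x)\|\le2^{-k}$ by (4.1). Put
$$G(x)=r_{\zeta(x)}+\sum_{k=1}^\infty b_k(x),$$
so that $\|G(x)\|\le2$. By (2.3), the partial sum $P_n=f_1+\dots+f_n$ satisfies
$$P_n'(x)(v)=r_{\zeta(x)}(v-Q_nv)+\sum_{k\le n}b_k(x)(v).$$
Consequently,
$$|P_n'(x)(v)-G(x)(v)|\le\|Q_nv\|+2^{-n}\|v\|\qquad(x,v\in X).$$
For fixed $v$, the right-hand side is independent of $x$ and tends to $0$. Each function $x\mapsto P_n'(x)(v)$ is uniformly continuous, because $P_n$ is a periodic $C^\infty$ function of finitely many coordinates. Hence $x\mapsto G(x)(v)$ is uniformly continuous. Passing to the limit in the corresponding identity for $P_n$ gives
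$$f(x+\lambda v)-f(x)=\int_0^\lambda G(x+tv)(v)\,dt .$$
It follows that $f$ is Lipschitzian with constant $2$, and that $(f(x+\lambda v)-f(x))/\lambda\to G(x)(v)$ uniformly in $x$. Since this limit is continuous in $x$, the function $f$ is strictly differentiable at every point.

We next show that *for every $x\in X$ and every $p\in X^*$,*
$$\limsup_{h\to0}\frac{|f(x+h)-f(x)-p(h)|}{\|h\|}\ge\frac1{2\pi}.\tag{4.3}$$
Let $a$ be any number greater than the left-hand side. For a given $k$, use (2.1) to choose $s\in S_k$ with $\varphi_s(x)=1$, and write $u=x_s/\varepsilon_k$. A change in the coordinate $x_s$ affects neither $f_1,\dots,f_{k-1}$ nor any $\varphi_{s'}$ with $s'\in S_k$. By (4.2),
$$\big|f(x+\lambda\varepsilon_ke_s)-f(x)-\varepsilon_k\big(\sin(u+\lambda)-\sin u\big)\big|\le2^{1-k}\varepsilon_k\qquad(\lambda\in\mathbb R).$$
Since $\|e_s\|=1$ and $\varepsilon_k\to0$, it follows for all large $k$ that
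$$|\sin(u+\lambda)-\sin u-\lambda p(e_s)|\le a|\lambda|+2^{1-k}\qquad(|\lambda|\le2\pi).$$
Taking $\lambda=2\pi$ gives $\pi|p(e_s)|\le\pi a+2^{-k}$. There is also $\lambda\in[-\pi,\pi]$ with $|\sin(u+\lambda)-\sin u|\ge1$, and this choice gives
$$1\le\pi|p(e_s)|+\pi a+2^{1-k}\le2\pi a+3\cdot2^{-k}.$$
Letting $k\to\infty$, we obtain $a\ge1/(2\pi)$. This proves (4.3), so $f$ is nowhere Fréchet differentiable.

**THEOREM 4.2.** *The space $X$ of Section 2 is separable and has the properties* (i), (ii), *and* (iii) *stated in Section 1.*

*Proof.* The space is separable because $S$ is countable. Part (i) follows from Corollaries 3.2 and 3.4, part (ii) is Theorem 3.3, and part (iii) is Example 4.1. ∎

*Remark.* Both $f$ and $-f$ are regular everywhere, yet by Theorem 3.3 each is Fréchet subdifferentiable only on a set of the first category. Also, let $g$ be any continuous, convex, Gâteaux differentiable function on $X$, and let $\lambda\ne0$. Then $g+\lambda f$ fails to be Fréchet differentiable at every point where $g$ is, and hence on a dense $G_\delta$. Generic Fréchet differentiability of $g$ is thus destroyed by uniformly Gâteaux differentiable perturbations with arbitrarily small Lipschitz constant.

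*Remark.* Example 4.1 and [7, Theorem 3.3] show that $X$ is not an Asplund space. Some continuous convex function on an open convex subset of $X$ is therefore not generically Fréchet differentiable. Hence the Gâteaux differentiability hypothesis cannot be omitted from Theorem 3.3 or Corollary 3.4.

## REFERENCES

1. E. Asplund, Fréchet differentiability of convex functions, *Acta Math.* **121** (1968), 31–47.
2. J. M. Borwein and W. B. Moors, Essentially smooth Lipschitz functions, *J. Funct. Anal.* **149** (1997), 305–351.
3. R. Deville, G. Godefroy, D. E. G. Hare, and V. Zizler, Differentiability of convex functions and the convex point of continuity property in Banach spaces, *Israel J. Math.* **59** (1987), 245–255.
4. R. Deville, G. Godefroy, D. E. G. Hare, and V. Zizler, Phelps spaces and finite dimensional decompositions, *Bull. Austral. Math. Soc.* **37** (1988), 263–271.
5. I. Ekeland, On the variational principle, *J. Math. Anal. Appl.* **47** (1974), 324–353.
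6. N. Ghoussoub, B. Maurey, and W. Schachermayer, A counterexample to a problem on points of continuity in Banach spaces, *Proc. Amer. Math. Soc.* **99** (1987), 278–282.
7. M. Gieraltowska-Kedzierska and F. S. Van Vleck, Fréchet differentiability of regular locally Lipschitzian functions, *J. Math. Anal. Appl.* **159** (1991), 147–157.
8. J. Hagler, A counterexample to several questions about Banach spaces, *Studia Math.* **60** (1977), 289–308.
9. R. C. James, A separable somewhat reflexive Banach space with nonseparable dual, *Bull. Amer. Math. Soc.* **80** (1974), 738–743.
10. J. Lindenstrauss and C. Stegall, Examples of separable spaces which do not contain $\ell_1$ and whose duals are non-separable, *Studia Math.* **54** (1975), 81–105.
11. H. V. Ngai, D. T. Luc, and M. Théra, Approximate convex functions, *J. Nonlinear Convex Anal.* **1** (2000), 155–176.
12. R. R. Phelps, "Convex Functions, Monotone Operators and Differentiability," Lecture Notes in Mathematics, Vol. 1364, Springer-Verlag, New York, 1989.
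13. D. Preiss, Differentiability of Lipschitz functions on Banach spaces, *J. Funct. Anal.* **91** (1990), 312–345.
14. M. Sova, Conditions of differentiability in topological vector spaces, *Czechoslovak Math. J.* **16** (1966), 339–362. [In Russian]
15. L. Zajíček, Fréchet differentiability, strict differentiability and subdifferentiability, *Czechoslovak Math. J.* **41** (1991), 471–489.
16. L. Zajíček, Generic Fréchet differentiability on Asplund spaces via a.e. strict differentiability on many lines, *J. Convex Anal.* **19** (2012), 23–48.
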